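\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\usepackage{indentfirst}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Iteration Bounds for the Dual Method\\ in Minimax Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the choice of the violated constraint can speed up the dual active set method of Ren and Zhang for minimax quadratic programs. Let the problem have $n_x$ outer variables, $n_y$ inner variables and $m\ge 12r$ coupled constraints, where $r=\min\{n_y,\lfloor (n_x+n_y)/2\rfloor\}$. We construct problems that satisfy the solvability assumption of Ren and Zhang and on which, from a suitable warm start, every selection rule needs at least $(m/8r)^r$ iterations. If $n_x,n_y\ge2$, or if $n_x=1$ and $n_y$ is even, the same bound holds from the standard cold start, with probability at least $1/2$, for every randomized rule that reads a constraint only after it has been violated. Conversely, a ratio test based on a given feasible point stops within $(175m/r)^r$ iterations, so the exponent $r$ is exact. Solvable problems with a convex dual behave differently: they admit a rule whose iteration count is independent of $m$ and quasi-polynomial in $n_y$.
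\end{abstract}

\section{Introduction}

We study the problem
\begin{align}\label{P}
\left\lbrace
\begin{aligned}
\min_{x\in\R^{n_x}}\max_{y\in\R^{n_y}}\quad& f(z)=\tfrac12 z^TGz+c^Tz,\\
{\rm s.t.}\quad& s(z)=Dz+h\le0,
\end{aligned}\right.
\qquad z=\begin{bmatrix}x\\y\end{bmatrix},\quad
G=\begin{bmatrix}G_{11}&G_{12}\\G_{12}^T&G_{22}\end{bmatrix},
\end{align}
with $m$ constraints and $n=n_x+n_y$ variables, where $n_x,n_y\ge1$. Throughout, $G$ is symmetric, $G_{22}\prec0$ and $G_{11}-G_{12}G_{22}^{-1}G_{12}^T\succ0$.

Because the constraints couple $x$ and $y$, Problem~\eqref{P} can be nonconvex even when $f$ is convex--concave. Dai and Zhang~\cite{DZ} gave optimality conditions for its local minimax points, Tsaknakis et al.~\cite{THZ} studied duality and hardness under coupled constraints, and Cipolla et al.~\cite{CSZ} proposed a single loop method. Ren and Zhang~\cite{RZ} extended the dual method of Goldfarb and Idnani~\cite{GI} to Problem~\eqref{P}. They proved finite termination by showing that no active set recurs, an argument that gives $O(m^{n_y})$ iterations. They suggested that a good strategy for choosing the violated constraint might make the method much more efficient. They also found it hard to generate problems with a nonconvex dual on which the method does worse than on problems with a convex dual.

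We determine what the best strategy achieves in the worst case. Put
\begin{align}\label{r}
r=\min\{n_y,\lfloor n/2\rfloor\},
\end{align}
and let $m\ge12r$. In all our examples every subproblem has a local minimax point, which is the hypothesis of~\cite{RZ}.
\begin{enumerate}
\item From a suitable warm start, the method can take $(m/8r)^r$ iterations with exactly one violated constraint in each, so that no strategy helps (Theorem~\ref{warm}).
\item From the cold start of~\cite{RZ}, the same bound holds with probability at least $1/2$ for every \emph{online} rule, that is, every rule that reads a constraint only after it has been violated (Theorem~\ref{cold}). Here we need $n_y\ge2$, and we lose one in the exponent if $n_x=1$ and $n_y$ is odd.
\item Given a feasible point, an online ratio test stops within $(175m/r)^r$ iterations from any start (Theorem~\ref{upper}).
\end{enumerate}
Thus counting active sets gives the right exponent when $n_y\le n_x$, while for $n_y>n_x$ the best rule lowers it to $\lfloor n/2\rfloor$. With one outer variable and $m=6n_y$, $n_y$ even, the lower bounds give $2^{m/12}$ iterations. Theorem~\ref{convex} shows that they fail for convex duals, and that the second fails for rules that know the solution.

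Lower bounds for related methods have been studied extensively. For Wolfe's minimum-norm-point method, De Loera et al.~\cite{DHR} treated one insertion rule, and Disser and Mosis~\cite{DMW} treated many by simulating the simplex method with a quadratic penalty. The polynomial Hirsch conjecture has recently been disproved (see the account in~\cite{BDM}), so such simulations offer a route to superpolynomial bounds for all rules on convex problems. By Theorem~\ref{convex}, this route cannot give more than a quasi-polynomial bound for the present method.

The closest earlier result is due to Bach et al.~\cite{BDHM}, who improved on~\cite{DMH}. They force the primal active set method along an exponential path, from a prescribed vertex, by projecting a deformed product~\cite{AZ} onto a parabola. In standard form their polytopes have at least half as many equations as variables. Combined with a penalty, they therefore address warm starts with $m\le2n_y$, and say nothing about the growth in $m$, the role of $n_x$, or the cold start. We borrow their parabola, the penalty idea of~\cite{DMW}, and reflections in the spirit of~\cite{KP}. Our stacking operation is akin to the controlled doubling used in local search~\cite{KV}. What is new is a pair of constructions that gain a factor of order $m$ for every two variables, the reduction to a cold start, and the matching upper bound.

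Section~\ref{s2} recalls the method and defines selection rules. Section~\ref{s3} builds polytopes on which descent is slow, and Section~\ref{s4} turns them into minimax problems. Section~\ref{s5} presents the optimal rule. Section~\ref{s6} treats the convex case, and Section~\ref{s7} states what remains open.

\section{S-pairs and selection rules}\label{s2}

For $J\subseteq[m]$, the subproblem $P(J)$ is Problem~\eqref{P} with only the constraints in $J$. Write $Y(x)$ for the set of $y$ that are feasible at $x$.

\begin{definition}[\cite{DZ}]\label{local}
A feasible point $(x^*,y^*)$ is a local minimax point if there is a function $\eta$, with $\eta(\delta)\to0$ as $\delta\to0$, such that for all small $\delta>0$, all $x\in\mathbb B_\delta(x^*)$ and all $y\in Y(x^*)\cap\mathbb B_\delta(y^*)$,
\[
f(x^*,y)\le f(x^*,y^*)\le\max\{f(x,y'):y'\in Y(x)\cap\mathbb B_{\eta(\delta)}(y^*)\}.
\]
\end{definition}

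We use multipliers $\lambda\ge0$, which are the negatives of those in~\cite{RZ}. Define
\[
z(\lambda)=G^{-1}(D^T\lambda-c),\qquad \Phi(\lambda)=f(z(\lambda))-\lambda^Ts(z(\lambda)),\qquad Q=-DG^{-1}D^T.
\]
The dual function $\Phi$ is quadratic, with gradient $-s(z(\lambda))$ and Hessian $Q$. Let $\R^J_+$ be the set of $\lambda\ge0$ supported in $J$.

\begin{definition}
A pair $(z(\lambda),\alpha)$ is an S-pair if $Q_{\alpha\alpha}\succ0$, $\lambda\in\R^\alpha_+$ and $s_\alpha(z(\lambda))=0$. It is determined by $\alpha$, and we identify the two. Its value is $\Phi(\lambda)=f(z(\lambda))$. It is terminal if it violates no constraint.
\end{definition}

The condition $Q_{\alpha\alpha}\succ0$ is the second-order condition of~\cite{RZ}; see the proof of Lemma~4 there. It implies $|\alpha|\le n_y$, since $G$ has $n_y$ negative eigenvalues. The algorithm of~\cite{RZ} never examines a constraint with $Q_{ii}\le0$, so we regard such constraints as deleted. Our examples have none.

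An \emph{iteration} starts from a nonterminal S-pair $\alpha$ and selects a violated constraint $p$. We use only the following property.
\begin{enumerate}
\item[(I)] The iteration produces an S-pair $\alpha'$ of smaller value with $p\in\alpha'\subseteq\alpha\cup\{p\}$. It may stop the method instead, but only if $\Phi$ is unbounded below on $\R_+^{\alpha\cup\{p\}}$. The outcome is determined by $f$, $\alpha$, $p$ and the data of these constraints.
\end{enumerate}
Algorithm~2 of~\cite{RZ}, as analysed in Theorems~3--5 there, has this property once ties are broken in a fixed way. In particular, it stops with an infinite step only on a ray of nonnegative multipliers along which $s_p$ is positive and nondecreasing, and on this ray $\Phi\to-\infty$. That algorithm uses the \emph{cold start} $\alpha=\emptyset$. The basic method, Algorithm~1 of~\cite{RZ}, allows a \emph{warm start} from any S-pair. The two hypotheses considered in~\cite{RZ} are as follows.

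\begin{assumption}\label{A1}
If Problem~\eqref{P} has a local minimax point, then so does each $P(J)$.
\end{assumption}

\begin{assumption}\label{A2}
$Q\succeq0$, that is, $\Phi$ is convex.
\end{assumption}

\begin{definition}
A selection rule is online if its choice depends only on $f$, $m$, one given feasible point, the initially active constraints, the constraints violated at the current or an earlier S-pair of the run, and random bits. Its memory and computing time are unrestricted.
\end{definition}

The most violated constraint rule used in~\cite{RZ} is online. So are the least index, steepest edge, greatest improvement, least entered and uniformly random rules.

\section{Basic construction}\label{s3}

Call a matrix $E$ with $q$ rows \emph{triangular} if its columns fall into nonempty groups $I_1,\dots,I_q$ such that each column in $I_g$ has entry $1$ in row $g$ and zeros above it. A \emph{transversal} $\alpha$ contains one index from each group, so the submatrix $E_\alpha$ is invertible. Define the open convex cone
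\[
\mathcal C(E)=\{b: E_\alpha^{-1}b>0\text{ for every transversal }\alpha\}.
\]

\begin{lemma}\label{tri}
Let $E$ be triangular and $b\in\mathcal C(E)$. Every $\lambda\ge0$ that satisfies the first $g$ equations of $E\lambda=b$ has a positive entry in each of $I_1,\dots,I_g$. The set $\Lambda=\{\lambda\ge0:E\lambda=b\}$ is a polytope whose vertices are the basic solutions of the transversals. Moreover, $E\lambda\ne0$ whenever $0\ne\lambda\ge0$.
\end{lemma}

\begin{proof}
Suppose inductively that the first $g-1$ equations define a polytope of this kind in the first $g-1$ groups. Equation $g$ prescribes the sum over $I_g$ as an affine function on that polytope. This function is positive at the vertices, hence positive and bounded on the polytope. A vertex of the enlarged system has at most $g$ positive entries, so it has exactly one in each group. For the last claim, consider the first group in which $\lambda$ is nonzero.
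\end{proof}

Two vertices are adjacent when their transversals differ in one index. On $\Lambda$ we consider the functions
\[
F(\lambda)=a^T\lambda-\|W\lambda\|^2,\qquad X(\lambda)=(W\lambda)_1,\qquad F_\sigma=F-3\sigma X\quad(\sigma=\pm1).
\]
The \emph{slope} of a directed edge $v\to v'$ for $F_\sigma$ is $\nabla F_\sigma(v)^T(v'-v)$. The edge is \emph{descending} if its slope is negative, and \emph{admissible} if its slope is nonpositive. A \emph{sink} is a vertex with no descending edge. Put $Z_N=\{1-N,3-N,\dots,N-1\}$.

\begin{definition}
Suppose that $X(v)\in Z_N$ at every vertex, where $N\ge2$, and call $v$ $\sigma$-extreme if $\sigma X(v)=N-1$. The data $(E,b,a,W)$ form a shuttle of width $N$ and length $L$ if the following hold for $F_\sigma$, for both signs $\sigma$.
\begin{enumerate}
\item[(S1)] There is exactly one sink $v_\sigma$. It is $\sigma$-extreme, and no admissible edge leaves it.
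\item[(S2)] An admissible edge that starts at a $\sigma$-extreme vertex ends at one.
\item[(S3)] Every admissible path from a $(-\sigma)$-extreme vertex to a $\sigma$-extreme vertex has at least $L$ edges.
\item[(S4)] There is a path from $v_{-\sigma}$ to $v_\sigma$ on which only the last vertex is $\sigma$-extreme and each edge is the only admissible edge leaving its initial vertex.
\end{enumerate}
\end{definition}

The \emph{base shuttle} with parameter $k\ge1$ has variables $\nu_j$, $j\in Z_{k+1}$, the single equation $\sum\nu_j=1$, and
\[
X=\sum j\nu_j,\qquad F=\sum j^2\nu_j-X^2.
\]
The edge $j\to j'$ has slope $(j'-j)^2-3\sigma(j'-j)$. This equals $-2$ if $j'=j+2\sigma$ and is at least $4$ otherwise. Hence we have a shuttle of length $k$.

We now give two operations that multiply the length by $k$. Rows of $W$ will become outer variables and rows of $E$ inner variables, so each operation costs two variables. In both proofs, an edge is \emph{old} if it changes an index of the given shuttle and \emph{new} otherwise. The symbols $X$, $N$ and $v_\tau$ refer to the given shuttle.

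\begin{lemma}[Stacking]\label{stack}
From a shuttle of length $L$ one obtains a shuttle of length $kL$ by adding $3(k+1)$ columns, one row of $E$ and one row of $W$.
\end{lemma}

\begin{proof}
Add variables $\nu_j$ for the \emph{states} $j\in Z_{3(k+1)}$, with $\sum\nu_j=1$. Divide the states into $k+1$ blocks of three consecutive states, and give the blocks alternating signs $\tau$. On a block of sign $\tau$ put
\[
(d_j)=(3\tau,5\tau,3\tau),\qquad (\omega_j)=(0,\omega,0),\qquad\text{where }\ \delta=\frac1{10N},\quad\omega=2+\delta^2(2N-1)\le2.01.
\]
With $X'=\sum j\nu_j$ and $d=\sum d_j\nu_j$, define
\[
F'=\sum(j^2+\omega_j)\nu_j-X'^2+\delta^2\bigl(F+X^2-(X+d/2)^2\bigr).
\]
This has the required form. Its squared linear forms are $X'$, $\delta(X+d/2)$, and $\delta$ times the remaining entries of $W\lambda$.

Consider $F'_\sigma$. In state $j$, the old edges have $\delta^2$ times their slopes for $F-d_jX$. In the two outer states of a block this function is $F_\tau$. In the middle state it is $F_\tau-2\tau X$, whose slopes at a $\tau$-extreme vertex are at least those of $F_\tau$. Hence, in all three states, admissible old edges preserve $\tau$-extremality, and none leaves $v_\tau$.

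The new edge $j\to j'$ has slope
\begin{align}\label{slope}
(j'-j)^2-3\sigma(j'-j)+\omega_{j'}-\omega_j-\delta^2(X+d_j/2)(d_{j'}-d_j).
\end{align}
The last term has absolute value at most $20N\delta^2\le0.1$. If $j'\ne j+2\sigma$, the slope is at least $4-2.01-0.1>0$. If $j'=j+2\sigma$ is not a middle state, the slope is at most $-1.9$. If $j'=j+2\sigma$ is the middle state of a block of sign $\tau$, the slope is
\[
-2+\omega-2\delta^2(\tau X+3/2)=2\delta^2(N-2-\tau X).
\]
This is negative at a $\tau$-extreme vertex and positive at all others. So the state only advances, one step at a time in direction $\sigma$, and it waits before each middle state until the old vertex is $\tau$-extreme. This proves (S2).

At a sink the state cannot be a middle one, so the old vertex is $v_\tau$. The state must then be the last one. This proves (S1).

An admissible path that passes through a whole block of sign $\tau$ leaves it with a $\tau$-extreme old vertex. Before entering the next middle state, it must reach a $(-\tau)$-extreme old vertex along edges admissible for $F_{-\tau}$. This takes at least $L$ edges, which proves (S3).

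Finally, start at the sink of $F'_{-\sigma}$, which is the first state together with $v_\tau$. The only admissible moves advance the state into the second block. There the old vertex must follow the path in (S4) from $v_\tau$ to $v_{-\tau}$, and the state cannot advance until it has arrived. Repeating this argument proves (S4).
\end{proof}

\begin{lemma}[Unfolding]\label{unfold}
From a shuttle of length $L$ one obtains a shuttle of length $kL$ by adding $k+1$ columns and two rows of $E$. The number of rows of $W$ is unchanged.
\end{lemma}

\begin{proof}
Take knots $t_j=(2j-k)N$ and variables $\nu_j$, for $j=0,\dots,k$, with
\[
\sum_{i\text{ odd}}\nu_i=\frac{N+X}{2N},\qquad \sum_{j\text{ even}}\nu_j=\frac{N-X}{2N}.
\]
The enlarged system is triangular, and both right-hand sides are positive on $\Lambda$. Put
\[
X'=\sum t_j\nu_j,\qquad F'=F+X^2+\sum t_j^2\nu_j-X'^2,
\]
so that $X'$ replaces $X$ among the squared forms. On the face that uses the odd index $i$ and the even index $j$,
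\begin{align}\label{face}
X'=\frac{t_i+t_j}2+(i-j)X,\qquad F'=F+X^2+(i-j)^2(N^2-X^2).
\end{align}
At a vertex, $X'$ is an integer congruent to $kN-1$ modulo $2$, and $|X'|<kN$. Thus $X'\in Z_{kN}$.

For $F'_\sigma$, the new edge that replaces an index $l$ by an index $l'$ of the same parity has slope
\[
\nu_l\bigl((t_{l'}-\theta)^2-(t_l-\theta)^2\bigr),\qquad\theta=X'+3\sigma/2.
\]
This is never zero, because $\theta$ is not an integer. A sink therefore uses the odd knot and the even knot nearest to $\theta$, and these are consecutive.

Call a face with $|i-j|=1$ a \emph{cell}, order the $k$ cells in direction $\sigma$, and put $\tau=\sigma(i-j)$. The signs $\tau$ of the cells alternate. By~\eqref{face}, $F'_\sigma$ equals $F_\tau$ on a cell, up to a constant. Moreover,
\[
\sigma\Bigl(\theta-\frac{t_i+t_j}{2}\Bigr)=\tau X+\frac32 .
\]
If the old vertex is not $\tau$-extreme, then $\theta$ lies between $t_i$ and $t_j$, and no new edge is admissible. If it is $\tau$-extreme, then $\theta$ lies $1/2$ beyond the front knot. The only admissible new edge then leads to the next cell, and in the last cell there is none.

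Hence an admissible path that starts in a cell visits cells in order. It enters each further cell at a $(-\tau)$-extreme old vertex, and can leave it only at a $\tau$-extreme one. The $\sigma$-extreme vertices of the new polytope are the $\tau$-extreme vertices of the last cell. Properties (S1) and (S2) now follow from the old properties in the last cell. Properties (S3) and (S4) follow by applying the old properties in each of the $k$ cells.
\end{proof}

For $k=2$, the only odd variable is $\nu_1$, and it appears in neither $X'$ nor $F'$ because $t_1=0$. We may delete it together with its equation. We call the result a \emph{binary unfolding}. It adds two columns and only one row of $E$.

\section{Lower bounds for the dual algorithm}\label{s4}

Given $(E,b,a,W)$ and $\varepsilon>0$, consider
\begin{align}\label{Pe}
\left\lbrace
\begin{aligned}
\min_x\max_y\quad&\|x\|^2-\varepsilon\|y\|^2+2b^Ty,\\
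{\rm s.t.}\quad&2W^Tx+2E^Ty-a\le0.
\end{aligned}\right.
\end{align}
Here $z(\lambda)=(W\lambda,(b-E\lambda)/\varepsilon)$, and
\begin{align}\label{Phi}
\Phi(\lambda)=F(\lambda)+\varepsilon^{-1}\|E\lambda-b\|^2,\qquad Q=2\varepsilon^{-1}E^TE-2W^TW.
\end{align}
If $E_\alpha$ has independent columns, let $\hat\lambda^\alpha$ minimize $\|b-E\lambda\|$ over all vectors supported in $\alpha$, and let $\rho^\alpha=b-E\hat\lambda^\alpha$ be the residual.

\begin{lemma}\label{pen}
Let $(E,b)$ arise by invertible row operations from a system as in Lemma~\ref{tri}. For all small $\varepsilon$, Problem~\eqref{Pe} has the following properties.
\begin{enumerate}
\item Every $Q_{ii}$ is positive, $\Phi$ is bounded below on $\R^m_+$, and every subproblem has a local minimax point.
\item At an S-pair $\alpha$, the columns of $E_\alpha$ are independent and $\hat\lambda^\alpha\ge0$. If $E_p^T\rho^\alpha\neq0$, then $s_p$ has the same sign. No iteration increases $\|\rho^\alpha\|$.
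\item The support of each vertex $v$ of $\Lambda$ is an S-pair. If the edge $v\to v'$ brings in the index $p$ and has nonzero slope for $F$, then $s_p$ has the opposite sign to the slope. Whenever $p$ is selected at $v$, the next S-pair is the support of $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{tri}, $\|E\lambda\|/\|\lambda\|$ is bounded away from zero on the nonnegative orthant. For small $\varepsilon$, therefore, $Q_{ii}>0$ and $\Phi$ is coercive on $\R^m_+$. By Gordan's theorem there is $y$ with $E^Ty<0$, so the inner problem of $P(J)$ is strictly feasible for every $x$. Its unique maximizer $y(x)$ is continuous in $x$. By convex duality, its value is
\[
\min_{\lambda\in\R^J_+}\bigl\{\|x-W\lambda\|^2+\Phi(\lambda)\bigr\}.
\]
If $\lambda^*$ minimizes $\Phi$ on $\R^J_+$, then $x^*=W\lambda^*$ minimizes this value. Hence $(x^*,y(x^*))$ satisfies Definition~\ref{local}.

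By~\eqref{Phi}, for small $\varepsilon$ we have $Q_{\alpha\alpha}\succ0$ exactly when $E_\alpha$ has independent columns. Solving $s_\alpha=0$ then gives
\[
\lambda_\alpha=(E_\alpha^TE_\alpha-\varepsilon W_\alpha^TW_\alpha)^{-1}(E_\alpha^Tb-\varepsilon a_\alpha/2),
\]
and consequently
\begin{align}\label{asym}
\lambda=\hat\lambda^\alpha+O(\varepsilon),\qquad s=2\varepsilon^{-1}E^T\rho^\alpha+O(1),\qquad \Phi=\varepsilon^{-1}\|\rho^\alpha\|^2+O(1).
\end{align}
There are finitely many sets $\alpha$, so the second claim follows.

If $\alpha$ is the support of $v$, then $\hat\lambda^\alpha=v$ is positive on $\alpha$, so $\alpha$ is an S-pair. Since $s_\alpha=0$ and $E(v'-v)=0$,
\[
s_pv'_p=s^T(v'-v)=-\nabla F(\lambda)^T(v'-v)=-\nabla F(v)^T(v'-v)+O(\varepsilon).
\]
The next S-pair has zero residual and independent columns, so it is a transversal by Lemma~\ref{tri}. The only transversal in $\alpha\cup\{p\}$ that contains $p$ is the support of $v'$.
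\end{proof}

A problem of the form~\eqref{Pe} can be padded to larger dimensions. Extra variables enter only through terms $x_i^2$ and $-y_i^2$. Extra constraints are copies of an existing one, with $a_i$ so large that they are strictly satisfied at each of the finitely many original S-pairs. This affects neither the runs nor the first claim of Lemma~\ref{pen}.

In the next two theorems $m\ge12r$, and
\begin{align}\label{k}
k=\lfloor m/4r\rfloor-1\ \ge\ \max\{2,\,m/8r\}.
\end{align}

\subsection{Warm start}

\begin{theorem}\label{warm}
For all $n_x,n_y\ge1$ and $m\ge12r$, there is a problem~\eqref{P} with the following properties. Every subproblem has a local minimax point. From a certain S-pair, the method takes at least $k^r\ge(m/8r)^r$ iterations, and exactly one constraint is violated at the start of each.
\end{theorem}

\begin{proof}
Let $\ell=\min\{n_x,r\}$. Starting from the base shuttle, apply $r-\ell$ unfoldings and then $\ell-1$ stackings, all with parameter $k$. The result has length $k^r$ and at most $3r(k+1)\le m$ columns. The matrix $W$ has $\ell\le n_x$ rows, and $E$ has $2r-\ell\le n_y$ rows by~\eqref{r}.

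Form~\eqref{Pe} with $F_{+1}$ in place of $F$, pad it, and start at the support of $v_{-1}$. The edges of the path in (S4) are descending by (S1), and all other edges leaving its vertices have positive slope. By Lemma~\ref{pen}, the method follows this path and has no choice. By (S3), the path has at least $k^r$ edges.
\end{proof}

The starting point solves the problem with one constraint removed. Thus the bound applies to reoptimization after a single constraint has been added. It also applies to variants that add all violated constraints at once.

\subsection{Cold start}

We hide the sign $\sigma$ in the constraints of the base shuttle, and arrange that none of them is violated until the rule has committed itself to a sign of $X$. The following lemma controls the first part of the run.

\begin{lemma}\label{weights}
Let $\tilde E$ be triangular, with rows and groups numbered $2,\dots,q$. Let $\beta\in\mathcal C(\tilde E)$, let $\mathcal B\subset\mathcal C(\tilde E)$ be finite, and put $R=\operatorname{diag}(\eta^2,\dots,\eta^q)$. The following holds for all small $\eta>0$. Suppose that $\alpha$ is not a transversal, that $\tilde E_\alpha$ has independent columns, and that the minimizer $\mu$ of $\|R(\beta-\tilde E\mu)\|$ over vectors supported in $\alpha$ is nonnegative. Then $\zeta=R^2(\beta-\tilde E\mu)$ satisfies
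\[
\zeta^T\beta'>\eta^{2q+2}\qquad\text{for all }\beta'\in\mathcal B.
\]
\end{lemma}

\begin{proof}
It suffices to treat one set $\alpha$ that satisfies the hypotheses for arbitrarily small $\eta$. The rows of $\tilde E_\alpha$ are dependent, since otherwise $\tilde E\mu=\beta$ and Lemma~\ref{tri} would make $\alpha$ a transversal. Let $g$ be least such that rows $2,\dots,g$ are dependent. Choose $\pi$ with $\pi^T\tilde E_\alpha=0$, $\pi_g=1$ and $\pi_i=0$ for $i>g$.

By the Cauchy--Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems. Hence $\mu$ and $u=\beta-\tilde E\mu$ stay bounded as $\eta\to0$. The normal equations give $(\zeta-\zeta_g\pi)^T\tilde E_\alpha=0$. Entry $g$ of $\zeta-\zeta_g\pi$ is zero, and its later entries are $O(\eta^{2g+2})$. The earlier rows are independent, so its earlier entries are $O(\eta^{2g+2})$ too. It follows that $u_i=O(\eta^2)$ for $i<g$, and then that $\pi^T\beta=\pi^Tu=u_g+O(\eta^2)$. Therefore
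\begin{align}\label{zeta}
\zeta=\eta^{2g}\bigl((\pi^T\beta)\pi+O(\eta^2)\bigr).
\end{align}

Some limit point of $\mu$ is nonnegative and satisfies the equations before row $g$. By Lemma~\ref{tri}, $\alpha$ meets every group before $I_g$. Choose a transversal whose indices in these groups lie in $\alpha$. The vector $\pi$ annihilates all its columns except the one in $I_g$, on which it takes the value $1$. Hence $\pi^T\beta'>0$ for every $\beta'\in\mathcal C(\tilde E)$. Since $g\le q$, the claim follows from~\eqref{zeta}.
\end{proof}

\begin{theorem}\label{cold}
Let $n_y\ge2$ and $m\ge12r$. Put $r_0=r$ if $n_x\ge2$, and $r_0=\lfloor n_y/2\rfloor$ if $n_x=1$. There are two problems $P_{+1}$ and $P_{-1}$ of the form~\eqref{P}, with a common feasible point, all of whose subproblems have local minimax points, such that the following holds. For every online rule that is given this point, on one of the two problems the method started at $\emptyset$ takes at least $k^{r_0}\ge(m/8r)^{r_0}$ iterations with probability at least $1/2$.
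\end{theorem}

Note that $r_0=r$ unless $n_x=1$ and $n_y$ is odd, in which case $r_0=r-1$.

\begin{proof}
\noindent\textbf{Step 1: the shuttle.}
If $n_x\ge2$, then $\ell\ge2$ in the proof of Theorem~\ref{warm}. Use the shuttle constructed there, but give the last stacking $2(k+1)$ blocks. If $n_x=1$, apply $r_0-1$ unfoldings and then one binary unfolding to the base shuttle, which gives $2r_0\le n_y$ equations. In both cases there are at most $4r(k+1)\le m$ columns.

At a vertex, $X$ is nonzero, and its sign is determined by the index in the last group $I_q$. Furthermore,
\begin{align}\label{half}
\text{every $F_\sigma$-admissible path from a vertex with $\sigma X<0$ to $v_\sigma$ has at least $k^{r_0}$ edges.}
\end{align}
Indeed, by the proofs of Lemmas~\ref{stack} and~\ref{unfold}, such a path crosses $k+1$ whole blocks in the first case, and the whole second cell in the second case.

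\noindent\textbf{Step 2: an auxiliary right-hand side.}
Write $\lambda=(\nu,\mu)$, where $\nu$ belongs to the base group $I_1$. Let $\tilde E$ be $E$ without its first row and without the columns in $I_1$. For $j\in I_1$, let $b^j$ consist of entries $2,\dots,q$ of $b-E_j$. Then $b^j\in\mathcal C(\tilde E)$.

Fix $j_0\in I_1$ and put $\beta=\gamma b^{j_0}$. If $n_x\ge2$, replace the last entry of $\beta$ by $1-\gamma$; in this case the last equation involves only $I_q$, and the last entry of each $b^j$ is $1$. For small $\gamma>0$,
\begin{align}\label{cone}
\beta\in\mathcal C(\tilde E),\qquad b^j-\beta\in\mathcal C(\tilde E)\quad(j\in I_1).
\end{align}
We also claim that, for small $\gamma$, every vertex $\mu$ of $\{\mu\ge0:\tilde E\mu=\beta\}$ with index $i\in I_q$ satisfies
\begin{align}\label{lock}
\nabla F(0,\mu)^T(e_p-e_i)>0\qquad\text{for all }p\in I_q\setminus\{i\}.
\end{align}
If $n_x\ge2$, then $(0,\mu)\to e_i$ as $\gamma\to0$. The left side tends to~\eqref{slope} with the term in $\sigma$ removed and the old $X$ set to zero, which is at least $4-2.01-0.1$. If $n_x=1$, the two knots satisfy $t_p=-t_i$, and the left side equals $4t_i^2\mu_i>0$. Fix such a $\gamma$.

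\noindent\textbf{Step 3: the two problems.}
With $R$ as in Lemma~\ref{weights}, invertible row operations turn $E\lambda=b$ into the system $E'\lambda=b'$ given by
\[
R\Bigl(\tilde E\mu-\sum_{j\in I_1}(b^j-\beta)\nu_j\Bigr)=R\beta,\qquad \eta^{q+1}\sum_{j\in I_1}\nu_j=\eta^{q+1}.
\]
Obtain $W^\sigma$ from $W$ by adding $3\sigma/2$ to the entries of the first row in the columns $I_1$. On $\Lambda$ we have
\[
a^T\lambda-\|W^\sigma\lambda\|^2=F_\sigma(\lambda)-9/4 .
\]
Let $P_\sigma$ be Problem~\eqref{Pe} for $(E',b',a,W^\sigma)$, where first $\eta$ and then $\varepsilon$ is chosen small. Pad both problems in the same way, using a constraint outside $I_1$. They differ only in the coefficients of $x_1$ in the constraints $I_1$. In particular, they have a common feasible point with $x=0$.

\noindent\textbf{Step 4: the run before $\sigma$ is revealed.}
Let $\alpha$ be an S-pair of the run that avoids $I_1$. In the notation of Lemma~\ref{weights},
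\[
E_j'^T\rho^\alpha=\eta^{2q+2}-\zeta^T(b^j-\beta)\quad(j\in I_1),\qquad E_i'^T\rho^\alpha=\zeta^T\tilde E_i\quad(i\in I_2\cup\dots\cup I_q).
\]
Suppose that $\alpha$ is not a transversal of $\tilde E$, and apply Lemma~\ref{weights} to the vectors in~\eqref{cone}. By Lemma~\ref{pen}, no constraint of $I_1$ is violated. Some other constraint is violated, because $\zeta^T\beta>0$ and $\beta$ is a nonnegative combination of the columns of $\tilde E$.

So the run reaches a transversal of $\tilde E$, and until it does the rule sees the same data in both problems. Let $i$ be the index in $I_q$ of the first such transversal. The distribution of $i$ does not depend on $\sigma$.

\noindent\textbf{Step 5: the run afterwards.}
At a transversal $\alpha$ of $\tilde E$ we have $\zeta=0$ and $\|\rho^\alpha\|=\eta^{q+1}$, and all constraints of $I_1$ are violated. No constraint $p\in I_q$ is violated. Indeed, the columns of $E'$ in $I_q$ are equal, so for $p\neq i$ we get $s_p=s_p-s_i<0$ from~\eqref{asym} and~\eqref{lock}.

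If the rule selects a constraint outside $I_1$, the residual cannot increase. The next S-pair is therefore again a transversal of $\tilde E$, and it still contains $i$.

Eventually the rule selects some $j\in I_1$. We claim that the next S-pair $\alpha'$ is $\alpha\cup\{j\}$. Suppose instead that it omits $l\in\alpha$. Let $\pi^T$ be the row of $\tilde E_\alpha^{-1}$ that belongs to $l$, and write $\hat\lambda^{\alpha'}=(\nu,\mu)\ge0$. By~\eqref{cone},
\[
\pi^T\bigl(\beta+(b^j-\beta)\nu_j-\tilde E\mu\bigr)\ge\pi^T\beta>0.
\]
Thus $\|\rho^{\alpha'}\|\ge\eta^q\pi^T\beta/\|\pi\|>\eta^{q+1}$ for small $\eta$, which contradicts Lemma~\ref{pen}.

The run is now at a vertex of $\Lambda$ that contains $i$. By Step~4, for one of the two signs $\sigma$ this vertex has $\sigma X<0$ with probability at least $1/2$. By Lemma~\ref{pen}, the rest of the run is an $F_\sigma$-admissible path, and it can end only at $v_\sigma$. Now apply~\eqref{half}.
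\end{proof}

\subsection{Illustrative example}

One binary unfolding of the base shuttle with $k=1$, taken with $F_{+1}$, gives $f=x^2-\varepsilon\|y\|^2+2y_1+y_2$ and
\[
s_1=2y_1-\tfrac12y_2-1,\quad s_2=2y_1+\tfrac12y_2-1,\quad s_3=-8x+2y_2-28,\quad s_4=8x+2y_2-4.
\]
Table~\ref{tab} shows the forced run. The base index moves from $1$ to $2$, the unfolding passes to its second cell, and the base index moves back.

\begin{table}[h]
\centering
\caption{The run from $\{1,3\}$, with all values in the limit $\varepsilon\to0$}\label{tab}
\begin{tabular}{cccccl}
\toprule
$\alpha$&$x$&$y$&$s$&$f$&Remarks\\
\midrule
$\{1,3\}$&$-3$&$(1,2)$&$(0,2,0,-24)$&$13$&add 2, drop 1\\
$\{2,3\}$&$-1$&$(-2,10)$&$(-10,0,0,8)$&$7$&add 4, drop 3\\
$\{2,4\}$&$1$&$(1,-2)$&$(2,0,-40,0)$&$1$&add 1, drop 2\\
$\{1,4\}$&$3$&$(-2,-10)$&$(0,-10,-72,0)$&$-5$&terminal\\
\bottomrule
\end{tabular}
\end{table}

\section{An optimal selection rule}\label{s5}

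The active set of a dual method need not define a face of the feasible polyhedron. The rule below ensures that it does, apart from the initially active constraints and a small perturbation. It moves a feasible point towards the current iterate and selects the first constraint that is hit. This way of choosing a cut goes back to Veinott~\cite{V}; see also~\cite{Po}. The point here is that it allows us to count faces instead of active sets.

\begin{algorithm}\label{rule}
Ratio rule, for an initial S-pair $\alpha_0$, a feasible point $\bar z$ and a small $\xi>0$:
\begin{enumerate}
\item[Step 0] Set $w_i=0$ for $i\in\alpha_0$, and $w_i=s_i(\bar z)-\xi^i$ for $i\notin\alpha_0$.
\item[Step 1] At the current S-pair $(z,\alpha)$, stop if no constraint is violated. Otherwise select a violated $p$ that minimizes $-w_p/(s_p(z)-w_p)$, and let $\theta\in[0,1)$ be the minimum.
\item[Step 2] Set $w\leftarrow(1-\theta)w+\theta s(z)$, perform the iteration with $p$, and go to Step~1.
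\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
Let Problem~\eqref{P} have a feasible point $\bar z$, and let $m\ge r$. For all small $\xi$, Algorithm~\ref{rule} stops within $(175m/r)^r$ iterations from every S-pair. If $\xi$ is treated as an infinitesimal, the rule is online.
\end{theorem}

\begin{proof}
No S-pair recurs, so it suffices to count those that can occur. If $r=n_y$, there are at most $\sum_{j\le r}\binom mj\le(em/r)^r$. Assume therefore that $r=\lfloor n/2\rfloor$, and put $I=[m]\setminus\alpha_0$.

Initially $w\le0$ and $w_\alpha=0$. After Step~2 we have $w\le0$ and $w_{\alpha\cup\{p\}}=0$, so by (I) both properties persist. Set $\kappa=1$ initially, and update $\bar z\leftarrow(1-\theta)\bar z+\theta z$ and $\kappa\leftarrow(1-\theta)\kappa$ together with $w$. Then
\begin{align}\label{w}
w_i=s_i(\bar z)-\kappa\xi^i\quad(i\in I),\qquad 0<\kappa\le1.
\end{align}
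Hence the constraints in $\alpha\cap I$ are tight at a point of the polyhedron
\[
\Pi_\kappa=\{z:s_i(z)\le\kappa\xi^i,\ i\in I\}.
\]
By~\eqref{w}, $w_i$ need only be computed when constraint $i$ is violated, so the rule is online.

Consider the linear dependencies $\pi^TD_I=0$ of minimal support. Up to scaling there are finitely many. For small $\xi$, each number $\sum_{i\in I}\pi_i(\kappa\xi^i-h_i)$ is nonzero and has a sign independent of $\kappa\in(0,1]$. By Farkas' lemma, these signs determine which sets of constraints can be tight together in $\Pi_\kappa$. So these sets do not depend on $\kappa$, and they have independent normals. Thus $\alpha\cap I$ is contained in the tight set of a minimal face of $\Pi_1$, and that tight set has at most $n$ elements.

Factor out the lineality space of $\Pi_1$, and add one inequality that makes the polyhedron bounded and retains all its vertices. The minimal faces become vertices of a polytope of dimension $d\le n$ with $M\le m+1$ facets. If $d=0$, there is one. Otherwise, McMullen's upper bound theorem~\cite{Mc} bounds their number by
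\[
\binom{M-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{M-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\le2\,(em/r)^r.
\]
There are at most $2^{n_y}$ choices for $\alpha\cap\alpha_0$. Since $n\le2r+1$ and $n_y\le2r$, the number of S-pairs visited is at most
\[
2^{n_y}\cdot2^n\cdot2\,(em/r)^r\le2^{4r+2}(em/r)^r\le(175m/r)^r.\qedhere
\]
\end{proof}

Combining the three theorems gives the exact exponent.

\begin{corollary}
Fix $n_x$ and $n_y$, and consider the problems that have a local minimax point and satisfy Assumption~\ref{A1}. With arbitrary warm starts, the best selection rule takes $\Theta(m^r)$ iterations in the worst case. With the cold start, the best online rule takes $\Theta(m^r)$ expected iterations in the worst case, provided that $n_x,n_y\ge2$, or that $n_x=1$ and $n_y$ is even.
\end{corollary}

\section{The convex case}\label{s6}

We now show that the lower bounds need a nonconvex dual, and that Theorem~\ref{cold} needs a restriction on the rule. The arguments adapt those of Kalai and Kleitman~\cite{K,KK}, G\"artner~\cite{Ga} and Clarkson~\cite{Cl}. Define $T(0)=0$ and
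\[
T(j)=T(j-1)+2T(\lfloor j/2\rfloor)+1.
\]
Then $T(j)\le j\,(2T(\lfloor j/2\rfloor)+1)$, so $T(j)=j^{O(\log j)}$.

\begin{lemma}\label{kalai}
Let $\alpha$ be an S-pair, let $|U|\le j$, and put $J=\alpha\cup U$. Suppose that $\Phi$ is convex and bounded below on $\R^J_+$. Then some sequence of at most $T(j)$ iterations, selecting only from $U$, leads to an S-pair that violates no constraint of $U$ or omits an index of $\alpha\setminus U$.
\end{lemma}

\begin{proof}
Use induction on $j$, the case $j=0$ being trivial. Suppose that no such sequence exists. Then every S-pair reached below contains $\alpha\setminus U$. Put $t=T(\lfloor j/2\rfloor)$. Let $V$ be the set of indices in $U$ that are omitted by some S-pair reachable in at most $t$ iterations with selections from $U$.

If $|V|\le j/2$, apply the induction hypothesis to $\alpha$ and $V$. The resulting S-pair contains $U\setminus V$ and $\alpha\setminus U$. Hence it violates nothing in $V$, and so nothing in $U$. This is a contradiction, so $|V|>j/2$.

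Choose $i\in V$ for which the infimum of $\Phi$ on $\R_+^{J\setminus\{i\}}$ is least. In at most $t$ iterations, reach an S-pair that omits $i$. In at most $T(j-1)$ more, selecting from $U\setminus\{i\}$, reach one that violates nothing in $J\setminus\{i\}$. By convexity it attains the infimum. By our supposition it violates $i$, and we select $i$. The value is now below the corresponding infimum for every index in $V$, so all later S-pairs contain $V$. Apply the induction hypothesis to $U\setminus V$. After at most $t$ further iterations nothing in $U$ is violated, a contradiction.
\end{proof}

\begin{theorem}\label{convex}
Suppose that Problem~\eqref{P} has a terminal S-pair $(z^*,\alpha^*)$.
\begin{enumerate}
\item From the cold start, some sequence of selections reaches $z^*$ within $T(n_y)$ iterations. Neither Assumption~\ref{A1} nor Assumption~\ref{A2} is needed.
\item Under Assumption~\ref{A2}, a deterministic online rule reaches a terminal S-pair from any start within $(n_y+1)T(2n_y)$ iterations.
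\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda^*$ be the multiplier of $z^*$. For the first claim, apply Lemma~\ref{kalai} with $\alpha=\emptyset$ and $U=\alpha^*$. Since $Q_{\alpha^*\alpha^*}\succ0$, the run ends at the unique minimizer of $\Phi$ on $\R_+^{\alpha^*}$, which is $\lambda^*$.

Under Assumption~\ref{A2}, $\lambda^*$ minimizes $\Phi$ on $\R^m_+$. The rule works in rounds. Let $J$ be the set of constraints known at the start of a round, and let $\alpha$ be the current S-pair. By simulation, the rule finds a terminal S-pair $\alpha'$ of $P(J)$. It then follows the sequence given by Lemma~\ref{kalai} for $U=\alpha\cup\alpha'$. After at most $T(2n_y)$ iterations, the multiplier $\lambda$ minimizes $\Phi$ on $\R^U_+$, and hence on $\R^J_+$. So no constraint of $J$ is violated.

If the S-pair is not terminal, convexity gives
\[
\Phi(\lambda)>\Phi(\lambda^*)\ge\Phi(\lambda)-s(z(\lambda))^T\lambda^*.
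\]
A constraint of $\alpha^*\setminus J$ is therefore violated, and it becomes known. Hence there are at most $n_y+1$ rounds.
\end{proof}

\section{Conclusion}\label{s7}

Under Assumption~\ref{A1} and in fixed dimension, the best selection rule for the dual method needs $\Theta(m^r)$ iterations in the worst case over warm starts, where $r=\min\{n_y,\lfloor n/2\rfloor\}$. A ratio test attains this order. The same order is optimal for online rules from the cold start if $n_x,n_y\ge2$, or if $n_x=1$ and $n_y$ is even. For problems with a terminal S-pair that satisfy Assumption~\ref{A2}, the dependence on $m$ can be removed. The two assumptions of~\cite{RZ} thus lead to very different worst cases.

Two questions remain. For $n_x=1$ and odd $n_y\ge3$, we have only shown that the cold start exponent lies between $r-1$ and $r$. When $m$ is proportional to $r$, our bounds are exponential but have different bases, and the best base is not known.

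\begin{thebibliography}{99}
\bibitem{DZ} Y.-H. Dai and L. Zhang. Optimality conditions for constrained minimax optimization. \emph{CSIAM Trans. Appl. Math.}, 1:296--315, 2020.
\bibitem{THZ} I. Tsaknakis, M. Hong, and S. Zhang. Minimax problems with coupled linear constraints: computational complexity, duality and solution methods. arXiv:2110.11210.
\bibitem{CSZ} S. Cipolla, O. Stein, and A. Zemkoho. A single loop method for quadratic minmax optimization. arXiv:2608.17830.
\bibitem{RZ} W. Ren and L. Zhang. A dual method for minimax quadratic programming. arXiv:2511.06180.
\bibitem{GI} D. Goldfarb and A. Idnani. A numerically stable dual method for solving strictly convex quadratic programs. \emph{Math. Program.}, 27:1--33, 1983.
\bibitem{DHR} J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. \emph{SIAM J. Comput.}, 49:138--169, 2020.
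\bibitem{DMW} Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.
\bibitem{BDM} J. Balig\'acs, Y. Disser, and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748.
\bibitem{BDHM} E. Bach, Y. Disser, S. Huiberts, and N. Mosis. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648. Preliminary version in \emph{Proc. SODA}, 2026.
\bibitem{DMH} Y. Disser and N. Mosis. An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019.
\bibitem{AZ} N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemp. Math.}, 223:57--90, 1999.
\bibitem{KP} V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In \emph{Proc. IPCO}, 2011.
\bibitem{KV} A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156.
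\bibitem{V} A. F. Veinott, Jr. The supporting hyperplane method for unimodal programming. \emph{Oper. Res.}, 15:147--152, 1967.
\bibitem{Po} D. Porumbel. Projective cutting-planes. \emph{SIAM J. Optim.}, 30:1007--1032, 2020.
\bibitem{Mc} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17:179--184, 1970.
\bibitem{K} G. Kalai. Upper bounds for the diameter and height of graphs of convex polyhedra. \emph{Discrete Comput. Geom.}, 8:363--372, 1992.
\bibitem{KK} G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bull. Amer. Math. Soc.}, 26:315--316, 1992.
\bibitem{Ga} B. G\"artner. A subexponential algorithm for abstract optimization problems. \emph{SIAM J. Comput.}, 24:1018--1035, 1995.
\bibitem{Cl} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42:488--499, 1995.
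\end{thebibliography}

\end{document}
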